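# Formulations without fractional local minimizers for the penalty approach to mixed-binary programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty methods for binary variables can end in fractional local minimizers, however large the penalty parameter is. We ask how many linear inequalities are needed to model the constraints so that the standard penalties (product, Fischer–Burmeister, minimum) have only binary local minimizers. Auxiliary continuous variables are allowed, but no new binary ones.

Polynomially many inequalities suffice for every nonempty 0/1 set given by a linear system or a Boolean formula. For an arbitrary nonempty set, the least number is a nonnegative rank that does not depend on the penalty, up to factors and terms polynomial in the dimension. For programs with convex constraints on a compact domain, we obtain a penalty problem whose local minimizers have only feasible limit points.

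The construction enlarges the relaxation, uses one known feasible point and weights all binary variables equally. We prove a corresponding obstruction for each of these features, in the first two cases under standard complexity assumptions.

**Keywords.** mixed-integer nonlinear programs, penalty methods, local minimizers, extended formulations, nonnegative rank

**AMS Subject Classification.** 90C11, 90C26, 90C33, 52B12

## 1 Introduction

Our starting point is the mixed-binary program

$$
\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\ge 0,\quad x\in X,\quad y\in\{0,1\}^p, \tag{1}
$$

where $X\subset\mathbb R^n$ is compact and convex, $f$ and $g$ are twice continuously differentiable, and equations are written as pairs of inequalities. In the disjunctive models of process engineering, $y$ selects one term from each disjunction and has to satisfy a Boolean formula.

Herty and Steffensen [8] (see also [2]) treat $y\in\{0,1\}^p$ as a complementarity condition. Their penalty approach solves, for $\rho\to\infty$, the problems

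$$
P(\rho)\qquad \min\ f(x,y)+\rho\,\Psi(y)\quad\text{s.t.}\quad g(x,y)\ge0,\quad x\in X,\quad y\in[0,1]^p .
$$

Here $\Psi(y)=\sum_j\psi(y_j)$, and $\psi$ comes from the product, the Fischer–Burmeister or the minimum function:

$$
t(1-t),\qquad 1-\sqrt{t^2+(1-t)^2},\qquad \min(t,1-t). \tag{2}
$$

The global minimizers of such problems are the subject of classical exactness results [16, 14]. An NLP solver, however, may stop at a fractional local minimizer.

**Example 1.1.** Describe the perfect matchings of $K_6$ by the degree equations and bounds. Let $v$ have the value $1/2$ on two disjoint triangles and $0$ elsewhere. For the two smooth penalties, $\nabla\Psi(v)^Ty$ is the sum of $y$ over the other nine edges. On the relaxation this sum vanishes only at $v$. Hence $v$ is a local minimizer of $f+\rho\Psi$ for every smooth $f$ and all large $\rho$.

For the minimum function, even the exclusive or $y_1+y_2+y_3=1$ causes trouble, because $\Psi$ is constant near the barycentre.

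In [8, Lemma 3.1], a limit of stationary points of $P(\rho)$ is shown to be feasible if it lies close to a feasible point satisfying the MPEC-LICQ; compare Hu and Ralph [13]. This is a local statement. Moreover, the constraint qualification fails as soon as an equation involves only binary variables (cf. [9, Remark 3.4]). The literature on feasibility pumps deals with fractional points by changing the penalty [5] or by random perturbations [6].

We keep the penalty and ask whether the *constraints* can be written so that the difficulty disappears, and at what size. The obvious candidate is the convex hull of the feasible binary vectors. It works for strictly concave $\psi$, but it has exponential size for perfect matchings [17] and for some knapsack sets [15]. For the minimum function it fails, by Example 1.1. We are not aware of earlier work on the size that is actually required.

Let $S\neq\emptyset$ be the set of binary parts of the feasible points of (1). Our results, for the penalties (2), are as follows.

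- Suppose that a polytope with binary points $S$ has $\ell_1$-distance at least a constant $\delta>1/2$ from all other binary points. Given one point of $S$, all fractional local minimizers of $\Psi$ can be removed with $O(p^3)$ additional inequalities in an extended space (Theorem 3.1). This gives polynomial size whenever $S$ is described by a linear system in $y$ or by a Boolean formula.
- If $g$ is concave, the same construction gives a penalty problem for which every limit point of local minimizers is feasible for (1). No constraint qualification or closeness assumption is needed (Theorem 3.2).
- Consider the matrix of Hamming distances between $S$ and its complement, with $1/2$ subtracted from each entry. Its nonnegative rank determines the least possible size up to polynomial factors and terms in $p$ (Theorem 4.2). The key step shows that all constant shifts in $(0,1)$ give essentially the same rank (Theorem 4.1).
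- In general, tightening the relaxation cannot achieve polynomial encoding length unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For perfect matchings, a formulation that works for all weighted penalties has exponential size. For the product penalty, a polynomial-time construction without a given feasible point would imply $\mathrm{NP}=\mathrm{coNP}$ (Theorem 5.1).

The shifted distance matrix is due to Hrubeš [10, 11], who related it to formula size and to the size of polytopes with prescribed binary points. We also use a construction of Fiorini, Huynh and Weltge [7] and a lower bound of Braun and Pokutta [4]. None of these papers considers local minimizers.

Throughout, $p\ge3$. For $s\in\{0,1\}^p$ we write $\ell_s(y)=\|y-s\|_1$, which is affine on $[0,1]^p$. We call $s$ a *rounding* of $y$ if $\|y-s\|_\infty\le1/2$. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The nonnegative rank $\operatorname{rk}_+A$ is the least number of nonnegative rank-one matrices with sum $A$.

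## 2 Trap-free formulations and their depth

We work with the following class of functions, which contains (2).

**Assumptions 2.1.** *The function $\psi:[0,1]\to\mathbb R$ satisfies $\psi(t)=\psi(1-t)$, $\psi(0)=0$, $\psi'(0)=1$, and one of the conditions*

*(a) $\psi(t)=\min(t,1-t)$,*

*(b) $\psi\in C^2[0,1]$ and $\psi''<0$ on $[0,1]$.*

We put $\gamma=\psi(1/2)\in(0,1/2]$. By concavity, $\Psi\le\ell_s$ on the cube for every binary $s$. Implied constants may depend on $\psi$ and on the fixed numbers $\varepsilon,\delta$ below, but never on $S$.

**Definition 2.1.** A *formulation* of a nonempty set $S\subseteq\{0,1\}^p$ is a polytope $Q\subseteq[0,1]^p$ with $Q\cap\{0,1\}^p=S$.

1. Its *size* $\operatorname{xc}(Q)$ is the least number of inequalities describing a polytope that projects onto $Q$. Equations are not counted.
2. It has *depth* $\delta$ if $\ell_b(y)\ge\delta$ for all $y\in Q$ and all binary $b\notin S$.
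3. It is *trap-free* if every local minimizer of $\Psi$ on $Q$ is binary.

The projection of a polytope onto its image is an open map. Local minimizers in the extended space therefore project to local minimizers on $Q$, and we may ignore the auxiliary variables. By Balas [1], the convex hull of polytopes of sizes $k_1,\dots,k_l$ has size at most $\sum_i(k_i+1)$.

Our lower bounds on the size rest on the next lemma. We state it for weighted penalties $\Psi_w(y)=\sum_jw_j\psi(y_j)$ with $w>0$.

**Lemma 2.1.** *Let $Q$ be a formulation of $S$ on which $\Psi_w$ has only binary local minimizers. Let $s$ be a rounding of $y\in Q$ and let $I\subseteq\{1,\dots,p\}$. Suppose that $\Psi_w(z)>\Psi_w(y)$ for every $z\in Q$ with $z_j=1/2$ for some $j\in I$. Then some point of $S$ agrees with $s$ on $I$.*

*Proof.* Minimize $\Psi_w$ over the compact set $\{z\in Q: |z_j-s_j|\le1/2,\ j\in I\}$, which contains $y$. By assumption, a minimizer satisfies the added inequalities strictly. It is thus a local minimizer on $Q$. Hence it is binary, and it agrees with $s$ on $I$. □

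**Corollary 2.1.** *Let $Q$ be a trap-free formulation of $S$. Then every $y\in Q$ with $\Psi(y)<\gamma$ has its rounding in $S$, and $Q$ has depth $\gamma$.*

*Proof.* The first claim is Lemma 2.1 with unit weights and $I=\{1,\dots,p\}$. If $\ell_b(y)<\gamma$, then $b$ is the rounding of $y$ and $\Psi(y)<\gamma$, so $b\in S$. □

## 3 An enlargement approach

Depth alone does not exclude traps: both relaxations in Example 1.1 have depth one. We now show that it allows us to remove them.

In this section, $Q_0$ is a formulation of $S$ with depth $\delta\in(1/2,1]$, and a point $\hat y\in S$ is given. The reflections $y_j\mapsto1-y_j$ preserve $\Psi$, so we assume $\hat y=0$. We construct a polytope $R\subseteq[0,1]^p$ that has no binary points and is independent of $S$, and we set

$$
Q=\operatorname{conv}(Q_0\cup R). \tag{3}
$$

Binary points are extreme in the cube, so $Q$ is again a formulation of $S$. The idea is that $R$ comes closer to each infeasible binary point than $Q_0$ does. In addition, $R$ is slightly tilted, so that $\Psi$ can decrease along it towards the origin.

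Fix a rational number $\theta$ with

$$
0<\theta\le\tfrac1{16},\qquad \tfrac12+5\theta\le\delta,\qquad \psi'(4\theta)\ge\tfrac12 .
$$

We say that $v\in Q$ has a *descent of rate* $\kappa$ if there is a $y\in Q\setminus\{v\}$ for which the directional derivative satisfies

$$
\Psi'(v;y-v)\le-\kappa\|y-v\|_1 .
$$

### 3.1 The minimum function

In case (a), let $c_j=j\theta/p^2$ and

$$
R=\{y\in[0,1]^p:\ \Psi(y)\ge\tfrac12+c^Ty\}.
$$

This set has no binary points. It is the projection of the system $0\le z\le y$, $z\le\mathbf 1-y$, $\mathbf 1^Tz\ge\frac12+c^Ty$, so its size is at most $3p+1$. Note that $c^Ty\le\theta$ on the cube.

**Lemma 3.1.** *In case (a), every non-binary $v\in Q$ has a descent of rate $\theta/(6p^2)$.*

*Proof.* Let $s$ be the rounding of $v$ in which halves are rounded down. Since $\Psi\le\ell_s$ with equality at $v$, we have

$$
\Psi'(v;y-v)\le\ell_s(y)-\ell_s(v).
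$$

If $s\in S$, then $y=s$ gives the rate one. So let $s\notin S$.

First suppose $v\notin R$. Write $v=\lambda a+(1-\lambda)b$ with $a\in Q_0$, $b\in R$ and $\lambda\in(0,1]$. Define $u\in[0,1]^p$ by $u_1=1/2$, $|u_2-s_2|=\theta$ and $u_j=s_j$ for $j>2$. Then $u\in R$ and

$$
\Delta:=\ell_s(a)-\ell_s(u)\ge4\theta,\qquad \|u-a\|_1\le\ell_s(a)+\ell_s(u)\le\Delta+2 .
$$

Hence $y=\lambda u+(1-\lambda)b$ gives the rate $\Delta/(\Delta+2)\ge\theta$.

Now suppose $v\in R$. Since $s\ne0$, there is a largest index $i$ with $s_i=1$, and $v_i>1/2$. Since $\Psi(v)>1/2$, some coordinate $v_k$ with $k\ne i$ is fractional.

Put $\eta=\theta/(2p^2)$. Obtain $y$ from $v$ by decreasing $v_i$ by $\lambda$ and moving $v_k$ towards $s_k$ by $(1+\eta)\lambda$. For small $\lambda>0$, the point $y$ lies in the cube and has the rounding $s$. Thus

$$
\Psi(y)=\ell_s(y)=\Psi(v)-\eta\lambda .
$$

The $k$-th coordinate increases only if $k<i$, so

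$$
c^T(y-v)\le\lambda\big((1+\eta)(i-1)-i\big)\frac{\theta}{p^2}\le-\eta\lambda .
$$

Therefore $y\in R$, and the rate is $\eta/(2+\eta)\ge\eta/3$. □

### 3.2 Smooth penalty functions

In case (b) we build $R$ from a single polygonal path. Let $K=\max|\psi''|$, so that $K\ge2$, and let $N=\lceil12Kp/\theta\rceil$.

For $k=1,\dots,p-1$ consider the edge midpoints

$$
m^k=(0,\dots,0,\tfrac12,1,\dots,1)\in[0,1]^{p-1},
$$

with the entry $1/2$ in position $k$. Join $m^k$ to $m^{k+1}$ by moving the coordinates $k$ and $k+1$ from $(\frac12,1)$ to $(0,\frac12)$ along the arc

$$
\{(\alpha,\beta)\in[0,\tfrac12]\times[\tfrac12,1]:\ \psi(\alpha)+\psi(\beta)=\gamma\}.
$$

Both coordinates decrease along this arc, so its $\ell_1$-length is one. Divide each arc into $N$ pieces of equal length. This gives points $z^0=m^1,z^1,\dots,z^{\bar l}=m^{p-1}$, where $\bar l=(p-2)N$.

To obtain rational data, we keep the points $m^k$ and approximate the two fractional coordinates of every other $z^l$ to within $1/(4N^2)$. We write $\Psi$ also for the penalty in $p-1$ variables. Since $|\psi'|\le1$, we have

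$$
\|z^{l+1}-z^l\|_1\le\frac2N,\qquad |\Psi(z^{l+1})-\Psi(z^l)|\le\frac1{N^2}.
$$

Taylor's formula then gives

$$
\nabla\Psi(z^l)^T(z^{l+1}-z^l)\le\frac{1+2K}{N^2}\le\frac{\theta}{4pN}. \tag{4}
$$

The last coordinate compensates for this small ascent. For $0\le l\le\bar l$ put

$$
\theta_l=\theta\Big(1-\frac{l}{pN}\Big),\qquad u^l=(z^l,\theta_l),\qquad \tilde u^l=(z^l,\,1-3\theta-\theta_l).
$$

Let $W$ consist of all coordinate permutations of these $O(p^2)$ vectors, and let $R=\operatorname{conv}W$. No point of $W$ is binary, so $R$ has no binary points.

Each of the vectors has at most five distinct entries. The convex hull of its permutations is therefore a linear image of a transportation polytope with at most $5p$ variables, which assigns values to positions. By Balas' bound, $\operatorname{xc}(R)=O(p^3)$.

Every edge midpoint of $[0,1]^{p-1}$ is a permutation of some $m^k$. Hence, for every binary $s$ and all $i\ne k$, there is a $u\in W$ with

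$$
u_i=\tfrac12,\qquad |u_k-s_k|\le4\theta,\qquad u_j=s_j\quad(j\ne i,k). \tag{5}
$$

**Lemma 3.2.** *In case (b), every non-binary vertex $v$ of $Q$ has a descent of rate $\omega\theta/(12p)$, where $\omega=\psi'(\frac12-\theta)\in(0,1)$.*

*Proof.* The vertex lies in $W$ or in $Q_0$.

First let $v\in W$. We only use targets in $W\cup\{0\}$, so by symmetry we may assume $v=u^l$ or $v=\tilde u^l$.

If $l<\bar l$, take the next point of the same sequence. The last coordinate contributes at most $-\theta/(2pN)$ to the directional derivative. By (4), the derivative is at most $-\theta/(4pN)$. The step has length at most $3/N$, so the rate is $\theta/(12p)$.

From $u^{\bar l}=(0,\dots,0,\frac12,2\theta/p)$, move to the origin. The derivative is at most $-\theta/p$ and the length is at most one.

From $\tilde u^{\bar l}=(0,\dots,0,\frac12,1-3\theta-2\theta/p)$, move to $(\theta_l,0,\dots,0,\frac12,1)$ with $l=(p-3)N$. This point is a permutation of $u^l$. The derivative is at most $\theta-3\theta/2$ and the length is at most $5\theta$.

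Now let $v\in Q_0$ and let $s$ be a rounding of $v$. With $t_j=|v_j-s_j|$ and $\sigma_j=\psi'(t_j)\ge0$ we have

$$
\Psi'(v;y-v)=\sum_j\sigma_j\big(|y_j-s_j|-t_j\big). \tag{6}
$$

Let $t_i\ge t_k$ be the two largest entries of $t$, and put $T=\sum_{j\ne i}t_j$.

Apply (5) to all binary vectors and to both orders of $i,k$. Taking convex combinations shows that $R$ contains every $y\in[0,1]^p$ with

$$
|y_i-\tfrac12|+|y_k-\tfrac12|\le\tfrac12-4\theta .
$$

A vertex of $Q$ cannot satisfy this inequality strictly. So $t_i+t_k\le\frac12+4\theta$, and $t_k\le3/8$. Consequently $\sigma_j\ge\sigma_k\ge\omega$ for all $j\ne i$, and $\sigma_i\le\sigma_k$. We distinguish three cases.

*Case 1: $s\notin S$.* The depth of $Q_0$ gives $\Delta:=t_i+T-\frac12-4\theta\ge\theta$. For the point $u$ in (5), equation (6) yields

$$
\Psi'(v;u-v)\le\sigma_k\big(\tfrac12-t_i+4\theta-T\big)\le-\omega\Delta .
$$

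Moreover, $\|u-v\|_1\le\ell_s(u)+\ell_s(v)\le\Delta+2$. The rate is at least $\omega\theta/3$.

*Case 2: $s\in S$, and $t_i\le\frac12-\theta$ or $T\ge\theta$.* Take $y=s$. Under the first condition all $\sigma_j$ are at least $\omega$, and the rate is $\omega$. Under the second, the rate is at least $\omega T/(T+\frac12)\ge\omega\theta$.

*Case 3: $s\in S$, $t_i>\frac12-\theta$ and $T<\theta$.* Let $s'$ arise from $s$ by flipping the $i$-th entry. Then $\ell_{s'}(v)=1-t_i+T<\delta$, so $s'\in S$. Let $y$ be the point of the segment $[s,s']\subseteq Q$ with $y_i=v_i$. It differs from $v$, because $v$ is a non-binary vertex. By (6), the rate is $\omega$. □

### 3.3 Local minimizers and their limit points

**Theorem 3.1.** *Let $\psi$ satisfy Assumptions 2.1, let $Q_0$ be a formulation of $S$ with depth $\delta\in(1/2,1]$, and let $\hat y\in S$. Then (3) is a trap-free formulation of $S$. Its size is at most $\operatorname{xc}(Q_0)+O(p)$ in case (a) and $\operatorname{xc}(Q_0)+O(p^3)$ in case (b).*

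*Moreover, there is a $\bar\rho=O(p^2)$ with the following property. If $F\in C^2$ satisfies $\|\nabla F\|_\infty\le1$ and $\|\nabla^2F\|_2\le1$ on the cube, and $\rho\ge\bar\rho$, then the local minimizers of $F+\rho\Psi$ on $Q$ are exactly the points of $S$.*

*Proof.* The size follows from Balas' bound.

A point with a descent of rate $\kappa>1/\rho$ is not a local minimizer of $F+\rho\Psi$. In case (a), Lemma 3.1 thus excludes all non-binary points. In case (b), $F+\rho\Psi$ is strictly concave once $\rho\min|\psi''|>1$. Its local minimizers are then vertices, and Lemma 3.2 applies.

Near $s\in S$ we have $\Psi\ge2\gamma\ell_s$, so $s$ is a local minimizer if $2\gamma\rho>1$. Finally, $F=0$ shows that $Q$ is trap-free. □

The threshold $\bar\rho$ does not depend on the coefficients that describe $S$.

**Corollary 3.1.** *Under Assumptions 2.1, a nonempty set $S\subseteq\{0,1\}^p$ has a trap-free formulation of the following size.*

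1. *At most $m+O(p^3)$, if $S=\{y\in\{0,1\}^p:Ay\ge b\}$ with $A\in\{0,\pm1\}^{m\times p}$ and $b\in\mathbb Z^m$.*
2. *At most $2pL+O(p^3)$, if $S$ is defined by a formula in $\wedge,\vee,\neg$ with $L$ occurrences of variables.*
3. *Polynomial in the encoding length of $(A,b)$, if $S=\{y\in\{0,1\}^p:Ay\ge b\}$ with arbitrary integer data.*

*Proof.* By Theorem 3.1 it suffices to find a small formulation of depth one.

For the first part, take the linear relaxation. If a binary $s$ violates row $i$, then every $y$ in the relaxation satisfies $1\le A_i(y-s)\le\ell_s(y)$.

For the second part we use the construction of [7]. Move the negations to the variables. Replace each literal by the corresponding facet of the cube, each $\wedge$ by an intersection, and each $\vee$ by the convex hull of a union. The resulting polytope contains $S$ and has size at most $2pL$ [7, Propositions 2 and 3]. Since $\ell_s$ is affine, induction shows that $\ell_s\ge1$ on the polytope of every subformula that is false at $s$.

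The third part follows from the second. Iterated addition and comparison of integers have circuits of logarithmic depth, and hence formulas of polynomial size [19]. □

For the penalties (2), the formulation in the first part is computable in polynomial time from $A$, $b$ and $\hat y$. In particular, the perfect matchings of $K_n$ have trap-free formulations of polynomial size, although their convex hull has size $2^{\Omega(n)}$ [17].

We return to (1). Let $S$ be the set of binary parts of its feasible points, and let $Q$ be as in Theorem 3.1. Choose $M>0$ such that all components of $g$ are at least $-M\gamma/2$ on $X\times[0,1]^p$. Consider

$$
P_Q(\rho)\qquad\min\ f(x,y)+\rho\Psi(y)\quad\text{s.t.}\quad g(x,y)+M\Psi(y)\mathbf 1\ge0,\quad x\in X,\quad y\in Q .
$$

Its feasible points with binary $y$ are exactly the feasible points of (1).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let the components of $g$ be concave. Let $(x^k,y^k)$ be local minimizers of $P_Q(\rho^k)$ with $\rho^k\to\infty$. Then every limit point $(\bar x,\bar y)$ of this sequence is feasible for (1).*

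*Proof.* Pass to a convergent subsequence. It suffices to show $\Psi(\bar y)=0$.

Suppose $\Psi(\bar y)>\gamma/2$. For large $k$, the point $(x^k,y)$ is feasible for all $y\in Q$ near $y^k$. So $y^k$ is a non-binary local minimizer of $f(x^k,\cdot)+\rho^k\Psi$ on $Q$. The first two derivatives of $f$ are bounded on $X\times[0,1]^p$. After division by a constant, this contradicts Theorem 3.1.

Suppose $0<\Psi(\bar y)\le\gamma/2$. Then no coordinate of $\bar y$ equals $1/2$, and by Corollary 2.1 its rounding $s$ lies in $S$. Hence $\Psi$ is continuously differentiable near $\bar y$, and $\nabla\Psi(\bar y)^T(s-\bar y)<0$.

Choose $x^s$ such that $(x^s,s)$ is feasible for (1). The feasible set of $P_Q(\rho)$ is convex, so

$$
\frac1{\rho^k}\nabla f(x^k,y^k)^T(x^s-x^k,\,s-y^k)+\nabla\Psi(y^k)^T(s-y^k)\ge0
$$

for large $k$. Letting $k\to\infty$ gives a contradiction. □

**Remark 3.1.** The polytope $Q$ has to formulate the set $S$ itself. For a disjunctive program, Corollary 3.1 therefore gives polynomial size provided that every selection allowed by the logical constraints admits a feasible $x$.

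**Remark 3.2.** Local minimizers cannot be replaced by stationary points. In case (b), the midpoint of two points of $S$ is stationary for $\Psi$ on every formulation.

## 4 The least size of a trap-free formulation

Let $\tau_\psi(S)$ be the least size of a trap-free formulation of $S$. Let $D$ be the matrix with entries $D_{ab}=\|a-b\|_1$ for $a\in S$ and $b\in\{0,1\}^p\setminus S$. Following [11], put

$$
r_\delta(S)=\operatorname{rk}_+(D-\delta J),\qquad 0<\delta\le1 .
$$

Up to an additive term $O(p)$, this is the least size of a formulation with depth $\delta$ (Lemma A.1). Corollary 2.1 and Theorem 3.1 therefore give

$$
r_\gamma(S)-1\ \le\ \tau_\psi(S)\ \le\ r_{3/4}(S)+O(p^3). \tag{7}
$$

To close the gap we show that depth can be amplified. The proof uses a standard polynomial fingerprint. We follow the variable-by-variable proof of the Schwartz–Zippel lemma [18] and observe that each of its steps has small nonnegative rank.

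**Theorem 4.1.** *Fix $0<\varepsilon<\delta<1$. Then, uniformly in $S$ as $p\to\infty$,*

$$
r_\delta(S)\le p^{2+o(1)}\big(r_\varepsilon(S)+p\big).
$$

*Proof.* Nonnegative rank is subadditive, and it is submultiplicative under $\circ$. A nonnegative matrix with at most $k$ distinct rows has nonnegative rank at most $k$.

Take a complete $d$-ary tree of height $m$ with $d\ge2$ and $d^m\ge p$, and a field $\mathbb F$ with $q$ elements. For $\xi\in\mathbb F^m$ and $a\in\{0,1\}^p$ we assign a value $h_u^\xi(a)\in\mathbb F$ to every node $u$. The $j$-th leaf has the value $a_j$ if $j\le p$, and zero otherwise. A node $u$ of height $k$ with children $u_0,\dots,u_{d-1}$ has the value

$$
h_u^\xi(a)=\sum_{l=0}^{d-1}\xi_k^{\,l}\,h^\xi_{u_l}(a),
$$

which involves only $\xi_1,\dots,\xi_k$.

Let $G_u^\xi$ be the 0/1 matrix, indexed like $D$, that indicates $h_u^\xi(a)\ne h_u^\xi(b)$. For the $j$-th leaf it does not depend on $\xi$, and we write $G_j$. Thus $D=\sum_{j\le p}G_j$. Let $G$ be the average of $G^\xi_{\rm root}$ over all $\xi$, and put $\eta=md/q$. We bound the nonnegative ranks of

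$$
A_1=D-G,\qquad A_2=D\circ G-(1-\eta)D,\qquad A_3=(D-\varepsilon J)\circ(J-G).
$$

*The matrix $A_1$.* For an inner node $u$ and fixed $\xi$, the matrix $\sum_lG^\xi_{u_l}-G^\xi_u$ is nonnegative. Its row $a$ is determined by the $d$ values $h^\xi_{u_l}(a)$, so it has at most $q^d$ distinct rows. Summing over the inner nodes and averaging over $\xi$ gives $A_1$. Hence

$$
\operatorname{rk}_+A_1\le d^mq^{m+d}.
$$

*The matrix $A_2$.* Let $u$ have height $k$, let $u'$ be a child of $u$, and fix $\xi_1,\dots,\xi_{k-1}$. Consider

$$
\frac1q\sum_{\xi_k\in\mathbb F}G^\xi_u-G^\xi_{u'}+\frac dq\,J .
$$

Where $G^\xi_{u'}$ has the entry one, $h^\xi_u(a)-h^\xi_u(b)$ is a nonzero polynomial in $\xi_k$ of degree less than $d$. The displayed matrix is therefore nonnegative. It again has at most $q^d$ distinct rows.

Average it over $\xi_1,\dots,\xi_{k-1}$ and sum along the path from leaf $j$ to the root. The sum telescopes, and we obtain

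$$
\operatorname{rk}_+(G-G_j+\eta J)\le mq^{m+d}.
$$

Now multiply entrywise by $G_j$, which has at most two distinct rows, and sum over $j\le p$. Since $G_j\circ G_j=G_j$, the result is $A_2$. Hence

$$
\operatorname{rk}_+A_2\le2pm\,q^{m+d}.
$$

*The matrix $A_3$.* Each $J-G^\xi_{\rm root}$ has at most $q$ distinct rows, so

$$
\operatorname{rk}_+A_3\le q^{m+1}r_\varepsilon(S).
$$

In the following combination all terms containing $G$ cancel:

$$
\varepsilon A_1+A_2+A_3=(\varepsilon+\eta)D-\varepsilon J .
$$

Let $q\ge2$ be the least power of two with $\varepsilon/(\varepsilon+\eta)\ge\delta$, so that $q=O(md)$. Dividing by $\varepsilon+\eta$ and adding a nonnegative multiple of $J$ yields

$$
r_\delta(S)\le q^{m+1}r_\varepsilon(S)+(d^m+2pm)\,q^{m+d}+1 .
$$

For large $p$, choose $d=\lceil\log p/(\log\log p)^2\rceil$ and $m=\lceil\log p/\log d\rceil$. Then $m=(1+o(1))\log p/\log\log p$ and $\log q\le(2+o(1))\log\log p$. It follows that $q^m\le p^{2+o(1)}$, $q^d=p^{o(1)}$ and $d^m\le dp$, which proves the claim. □

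**Theorem 4.2.** *Let $\psi$ and $\tilde\psi$ satisfy Assumptions 2.1. For every nonempty $S\subseteq\{0,1\}^p$, any two of the numbers*

$$
\tau_\psi(S)+p,\qquad \tau_{\tilde\psi}(S)+p,\qquad r_{1/2}(S)+p
$$

*differ by a factor of at most $p^{2+o(1)}$.*

*Proof.* Let $\varepsilon=\min\{\psi(\frac12),\tilde\psi(\frac12)\}$. Lowering the shift increases the nonnegative rank by at most one. By (7), all three numbers thus lie between $r_\varepsilon(S)+p-2$ and $r_{3/4}(S)+O(p^3)$. Now apply Theorem 4.1. □

**Remark 4.1.** Hrubeš [11] showed that the least size of an arbitrary formulation is $\min_{\varepsilon>0}r_\varepsilon(S)$, up to an additive term $O(p)$. Excluding fractional local minimizers thus amounts to keeping the shift constant.

Some sets need size $2^{(1-o(1))p/3}$ for any formulation [12]. We do not know whether a set with a formulation of polynomial size can have superpolynomial $\tau_\psi$. By Corollary 3.1, such a set would have superpolynomial formula size.

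## 5 Limits of the approach

The polytope (3) is larger than $Q_0$, it is designed for equal weights, and it requires the point $\hat y$. We address these three features in turn.

**Theorem 5.1.** *Let $\psi$ satisfy Assumptions 2.1.*

1. *There are systems as in Corollary 3.1(1), indexed by $n$, of size polynomial in $n$ and with the feasible point $0$, that have the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, their linear relaxations do not contain trap-free formulations with rational extended descriptions of polynomial encoding length.*
2. *Let $n$ be even, let $p=\binom n2$, and let $Q$ be a formulation of the perfect matchings of $K_n$. If $\Psi_w$ has only binary local minimizers on $Q$ for every $w\in\{1,2p\}^p$, then $\operatorname{xc}(Q)\ge2^{\Omega(n)}$.*
3. *Let $\psi(t)=t(1-t)$. Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm computes, for every satisfiable CNF formula, a rational extended description of a trap-free formulation of its satisfying assignments.*

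*Proof.* For the first part, take binary variables $a_1,\dots,a_n$. For every clause $C$ of three literals in these variables, take binary variables $z_{C,0},\dots,z_{C,n}$. Require $z_{C,0}=\dots=z_{C,n}$, and require that $z_{C,0}$ is at most the sum of the literals of $C$.

Let $Q$ be a trap-free formulation inside the linear relaxation. Given a 3-CNF formula, fix the variables $z_{C,l}$ to one for its clauses and to zero for all others. If the formula is satisfiable, $Q$ has a point with these values.

Conversely, any point of $Q$ with these values has $\Psi\le n\gamma$. Because of the equations, a point of $Q$ with some $z_{C,l}=1/2$ has $\Psi\ge(n+1)\gamma$. Lemma 2.1 then gives a feasible binary point with the fixed values, and thus a satisfying assignment. So linear programming over $Q$ decides all 3-SAT instances with $n$ variables.

For the second part, let $U$ be an odd set of vertices and let $I_U$ be the set of edges leaving $U$. Put $w_j=2p$ on $I_U$ and $w_j=1$ elsewhere. Suppose that some $y\in Q$ satisfies $\sum_{j\in I_U}y_j<\gamma/2$. Then $\Psi_w(y)<2p\gamma$, and Lemma 2.1 gives a perfect matching that avoids $I_U$. This is impossible.

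Hence $\sum_{j\in I_U}y_j\ge\gamma/2$ holds on $Q$ for every odd $U$. As in Lemma A.1, the matrix with entries $|\mathcal M\cap I_U|-\gamma/2$, indexed by perfect matchings $\mathcal M$ and odd sets $U$, has nonnegative rank at most $\operatorname{xc}(Q)+1$. Braun and Pokutta [4, Theorems 2.8 and 3.1] proved that, for fixed $0<\varepsilon<1$, the matrix with entries $|\mathcal M\cap I_U|-1+\varepsilon$ has nonnegative rank $2^{\Omega(n)}$. Take $\varepsilon=1-\gamma/2$.

For the third part, note that $\Psi$ is smooth and strictly concave. A point $v$ of a polytope $Q$ is therefore a local minimizer if and only if it is the unique minimizer of $y\mapsto\nabla\Psi(v)^Ty$ on $Q$. This can be tested by linear programming.

Run the supposed algorithm on an arbitrary CNF formula. If it does not return, within its time bound, a system projecting onto a nonempty subset $Q$ of the cube, then the formula is unsatisfiable. Otherwise, accept as a certificate any local minimizer of $\Psi$ on $Q$ that is not a satisfying assignment.

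A satisfiable formula has no such certificate. For an unsatisfiable formula, a vertex of $Q$ that minimizes $\Psi$ is a certificate of polynomial encoding length. Thus unsatisfiability would be in NP. □

## 6 Summary

For 0/1 sets given by linear systems or Boolean formulas, fractional local minimizers of the standard penalties can be removed at polynomial size once a feasible point is known. For general sets, the least size is governed by $\operatorname{rk}_+(D-\frac12J)$, and the choice among these penalties changes it only polynomially. For convex constraints, the construction leads to a penalty problem whose local minimizers have only feasible limit points.

These results concern feasibility. They give no bound on the objective value of the point that is reached, and we have not tested the formulations numerically.

## Appendix

Sections 4 and 5 rely on a known form of Yannakakis' factorization theorem [20, 3, 11]. We include the short argument.

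**Lemma A.1.** *Let $0<\delta\le1$. Every formulation of $S$ with depth $\delta$ has size at least $r_\delta(S)-1$, and there is one of size at most $r_\delta(S)+2p$.*

*Proof.* Let $Q$ have depth $\delta$ and be the projection of a polytope with $k$ inequalities. By Farkas' lemma, an affine function that is nonnegative on $Q$ agrees, on this polytope, with a nonnegative combination of the $k$ slacks and the constant one. Apply this to the functions $\ell_b-\delta$ for binary $b\notin S$, and evaluate at one preimage of each $a\in S$. This gives $r_\delta(S)\le k+1$.

Conversely, let $D-\delta J=UV$ be a nonnegative factorization of least inner dimension, and let $V_b$ denote the columns of $V$. The system

$$
y\in[0,1]^p,\qquad u\ge0,\qquad \ell_b(y)-\delta=u^TV_b\quad(b\in\{0,1\}^p\setminus S)
$$

is bounded, because $V$ has no zero row. Its projection contains every $a\in S$, with $u$ the corresponding row of $U$. It also satisfies $\ell_b\ge\delta$ for all binary $b\notin S$. It is therefore a formulation of $S$ with depth $\delta$. □
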